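# How many losses at once? Batch size and stationary points of stochastic convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sampled losses a method must handle jointly in order to find a point where a stochastic convex objective on $\mathbb R^d$ has a small subgradient. For methods built from proximal steps on $b$ losses at a time, we determine the answer up to constants. When $b<d$, the smallest attainable subgradient norm has order $\min\{1,\sqrt{\log(ed/b)/b}\}$, however many observations and steps the method uses. When $b\ge d$, every accuracy $\epsilon>0$ is attainable. The upper bounds use a number of observations and steps polynomial in $d$ and $1/\epsilon$, need no smoothness or condition number, and extend to bounded maximal monotone operators.

## 1 Introduction

Let $\{f_z\}_{z\in\mathcal Z}$ be $1$-Lipschitz convex losses on $\mathbb R^d$, with population objective $F_P(x)=\mathbb E_P[f_Z(x)]$. Areces, Duchi and Sommers [1] pose the problem of using a sample from $P$ to make the residual

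$$\operatorname{res}(x)=\operatorname{dist}(0,\partial F_P(x))$$

small. Their estimator, like its successor in [2], takes proximal steps on an entire sample, whose size grows without bound as the target residual shrinks. To make the objective gap small, one loss per step is enough. Two examples suggest that for the residual, the answer depends on the dimension.

**Example 1.** Let $f_z(x)=|x-z|$ on the line. A proximal step on one loss with a large stepsize returns $z$ itself. Subgradients of further losses estimate the rank of this point, and we repeat until the rank is near $1/2$. One loss at a time suffices, even if the only nearly stationary point is an atom of $P$.

**Example 2.** In the plane, let $P$ be uniform on two losses, each with a crease along a smooth curve. Suppose the curves cross at a sharp minimizer $x^\star$, so that no other point has small residual. A proximal step on either loss can land on its own curve, but to land on $x^\star$ it would need the exact position of the other curve. A step on both losses, started nearby, reaches $x^\star$ at once.

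We therefore ask: *what residual can a method reach if it may take any number of steps, but each step involves at most $b$ losses?*

### 1.1 Motivation

The interest of the residual comes from problems such as quantile estimation and predictive inference, where it measures coverage error and the objective gap does not [1]. Most large-scale methods, however, fix the number of losses in a step. This is true of stochastic proximal point methods and their minibatch versions, of dual coordinate ascent, and of splitting schemes such as Douglas–Rachford and ADMM. Our question is whether any method of this kind can control the residual.

### 1.2 Problem framing and background

#### 1.2.1 Monotone operator formulation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The upper bounds hold for operators $A_z:\mathbb R^d\rightrightarrows\mathbb R^d$ with Aumann mean $A_P(x)=\mathbb E_P[A_Z(x)]$ and residual $\operatorname{res}(x)=\operatorname{dist}(0,A_P(x))$. The convex case is $A_z=\partial f_z$.

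**Assumption 1.** Each $A_z$, and $A_P$, is maximal monotone with nonempty values contained in $\mathbb B$. Some $x^\star\in\mathbb B$ satisfies $0\in A_P(x^\star)$.

Rescaling $x$ does not change residuals, so any known bound on $\|x^\star\|$ would do. We take all selections and decision rules to be measurable.

A compact convex constraint $X\subset\mathbb B$ reduces to this setting on replacing $A_z$ by $(A_z+2\,\partial\operatorname{dist}(\cdot,X))/3$. Points outside $X$ then have residual at least $1/3$. After projecting an output onto $X$, its constrained residual $\operatorname{dist}(0,A_P+\mathcal N_X)$ is thus at most three times its residual in the modified problem.

#### 1.2.2 Methods with bounded batches

A *method with batch size $b$* has access to i.i.d. observations from $P$ through two kinds of calls.

* An **evaluation** takes one observation $z$, a point $x$ and a direction $v$. It returns the least-norm maximizer of $\langle g,v\rangle$ over $g\in A_z(x)$.
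* A **proximal step** takes at most $b$ observations $z_i$, an affine subspace $L$, a center $w$ and a stepsize $\lambda>0$. It returns the unique $x\in L$ with
$$0\in\lambda\sum_i A_{z_i}(x)+x-w+\mathcal N_L(x).$$

In the convex case the step minimizes $\lambda\sum_i f_{z_i}(x)+\frac12\|x-w\|^2$ over $L$. It is well defined because adding $\mathcal N_L$ to an everywhere defined maximal monotone operator preserves maximality [3]. The method may reuse observations, randomize, and compute freely with the replies. It stops after finitely many calls.

#### 1.2.3 Existing guarantees

Empirical subdifferentials need not converge uniformly [4]. Nonetheless, [1] gives an estimator with vanishing residual, and [2] shows that one randomly tilted step on $n$ losses has residual $O(\sqrt{d/n})$. This requires a batch of order $d/\epsilon^2$ and gives nothing for batches smaller than $d$. The same paper proves a lower bound of order $\min\{1,\sqrt{\log(d/n)/n}\}$ for estimators that see $n$ observations in total. Our lower bound has a similar form, but allows unlimited observations.

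For weaker criteria, the batch size imposes no limit on accuracy. Single-loss steps converge to solutions [5] and make the gradient of the Moreau envelope small [6]. Minibatch proximal steps attain the optimal objective gap at every batch size [7], and the corresponding oracle complexity for finite sums is known [8]. On the negative side, first-order oracles alone cannot guarantee a small residual [9]. Douglas–Rachford identifies the active manifold of each partly smooth summand, but along separate sequences of iterates [10], as in Example 2. We know of no earlier work on how the residual depends on $b$ when the number of steps is unrestricted.

The threshold $d$ recalls the fact that $d$ constraints determine the solution of a linear program [11], and the rate below it recalls Helly theorems without dimension [12]. Our algorithm combines several known tools: shallow ellipsoid cuts [13], barycentric spanners [14], greedy matrix covering [15], an averaging loop like the one in [9], and a martingale walk toward faces of a convex set as in discrepancy theory [16].

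### 1.3 An obstruction for small batches

We prove the lower bound for a more generous class of methods. At step $t$, such a method chooses at most $b$ losses, weights $\lambda_i\ge0$, and *any* closed proper strongly convex function $h$. It visits

$$x_t=\operatorname*{argmin}_x\Big\{\sum_i\lambda_i f_{z_i}(x)+h(x)\Big\}$$

and learns the values and subdifferentials of *all* losses at $x_t$. Taking $h$ to be the indicator of a point covers evaluations and the final output.

**Theorem 1.** *There is a numerical constant $c>0$ with the following property. For $1\le b<d$, there is a random finite family of $1$-Lipschitz convex losses, satisfying Assumption 1 with $P$ uniform, on which every such method has*

$$\inf_t\operatorname{res}(x_t)\ge c\min\Big\{1,\sqrt{\tfrac{\log(ed/b)}{b}}\Big\}\quad\text{with probability }1.$$

*Proof.* We bend the creases of a family of seminorms at every location and scale. Fix a small $\delta\in(0,1/2]$. Enumerate the open balls with rational center and radius. Let $\beta_m$ be smooth, positive on the $m$th ball, zero elsewhere, and small enough that

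$$\beta_m\le 2^{-m}\delta/3,\qquad \|\nabla\beta_m\|\le2^{-m}\delta,\qquad\|\nabla^2\beta_m(x)\|\le 2^{-m}\delta(1+\|x\|^2)^{-3/2}.$$

Draw $\xi_1,\xi_2,\ldots$ independently and uniformly from $\mathbb B$, and put $\phi(x)=x+\sum_m\beta_m(x)\xi_m$. Given finitely many matrices $G_z$ of operator norm at most $1$, define

$$f_z(x)=\tfrac12\|G_z\phi(x)\|+\tfrac\delta2\sqrt{1+\|x\|^2},\qquad H(y)=\mathbb E\|G_Zy\|.$$

The Hessian of $\sqrt{1+\|x\|^2}$ is at least $(1+\|x\|^2)^{-3/2}I$. Writing the norm as a maximum of linear forms therefore exhibits $f_z$ as a maximum of convex functions. Each $f_z$ is $1$-Lipschitz, and $F_P(0)\le2\delta/3$ forces the minimizers of $F_P$ into $\mathbb B$. By the chain rule,

$$\operatorname{res}(x)\ge\tfrac12\operatorname{dist}(0,\partial H(\phi(x)))-\delta.\tag{1}$$

*Claim.* Almost surely, whenever $x_t\notin\{x_1,\dots,x_{t-1}\}$ and $w\ne0$ is a rational vector with $G_zw=0$ for every $z$ in the $t$th batch, we have $\langle w,\phi(x_t)\rangle\ne0$.

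Condition on the sampled labels and on the method's randomness. If the claim fails at $(t,w)$, then some $\beta_m$ is positive at $x_t$ and vanishes near $x_1,\dots,x_{t-1}$. Call this event $E(t,w,m)$. Take an outcome in it, and replace $\xi_m$ by $\xi_m+sw\in\mathbb B$ with $s\neq0$.

By induction, the first $t-1$ steps do not change. Each objective is unchanged near its old minimizer, a local minimizer of a convex function is global, and the reply there is the same. The $t$th query is therefore the same. Its losses are unchanged everywhere, because $G_zw=0$, so $x_t$ is also the same. But $\langle w,\phi(x_t)\rangle$ is now $s\|w\|^2\beta_m(x_t)\ne0$. Thus each such line of values of $\xi_m$ meets $E(t,w,m)$ at most once. Fubini's theorem and a countable union prove the claim.

Every visited point is new at some step, so it remains to choose the matrices.

*Case $d<2b$.* For $z\in\{\pm1\}^{b+1}$, let $G_zy=\langle z,y'\rangle/\sqrt{b+1}$, where $y'$ consists of the first $b+1$ coordinates. Any $b$ sign vectors annihilate a nonzero rational vector, so $y=\phi(x_t)$ has $y'\ne0$. Khinchine's inequality gives $H(y)\ge\|y'\|/\sqrt{2(b+1)}$. Every $g\in\partial H(y)$ is supported on these coordinates and satisfies $\langle g,y\rangle=H(y)$, so $\|g\|\ge1/\sqrt{2(b+1)}$.

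*Case $d\ge2b$.* Let $j=1+\lfloor\log_4(d/2b)\rfloor$ and $q=\lceil2b/j\rceil$. Form $q$ disjoint blocks of coordinates, each indexed by the $j$-element subsets of $\{1,\dots,2j-1\}$. This uses at most $q4^{j-1}\le d$ coordinates. For $z=(a,i)$, let $G_z$ project onto the coordinates of block $a$ whose subset contains $i$. Then $H(y)=q^{-1}\sum_aH_0(y_a)$, where $H_0$ averages the norms of $2j-1$ coordinate projections. Each coordinate belongs to $j$ of them, so the inequality $\|Gy\|\ge\|Gy\|^2/\|y\|$ gives $H_0(y_a)\ge\|y_a\|/2$.

A batch with fewer than $j$ losses from block $a$ misses some coordinate of that block, and then $\phi(x_t)_a\ne0$ by the claim. At most $b/j\le q/2$ blocks receive $j$ or more losses. Hence every $g\in\partial H(\phi(x_t))$ has norm at least $1/(2q)$ on each of at least $q/2$ blocks, and $\|g\|\ge1/\sqrt{8q}$.

In both cases the bound has the required order. Taking $\delta$ small in (1) completes the proof. ∎

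## 2 The main result

Theorem 1 is sharp, and the obstruction disappears at $b=d$. Let $\mathfrak R(b,d)$ be the infimum, over methods with batch size $b$, of the worst expected residual on convex problems satisfying Assumption 1.

**Corollary 1.** *Up to numerical constants,*

$$\mathfrak R(b,d)\asymp\min\Big\{1,\sqrt{\tfrac{\log(ed/b)}{b}}\Big\}\ \text{ for }b<d,\qquad\text{while}\qquad \mathfrak R(b,d)=0\ \text{ for }b\ge d.$$

*For $b<d$, a method with $d^{O(1)}$ calls attains this order. For $b\ge d$, residual $\epsilon\le 1$ is attainable with $(2d/\epsilon)^{O(1)}$ calls.*

Equivalently, for $\epsilon$ below a numerical constant, the least batch size that reaches residual $\epsilon$ has order $\min\{d,\epsilon^{-2}\log(2+d\epsilon^2)\}$. Once $\epsilon<c/\sqrt d$, it is exactly $d$.

### 2.1 The stochastic monotone operator case

**Theorem 2.** *Let $0<p\le1$. Suppose that $b\ge d$, or that $b\ge j+d\,e^{1-pj/4}$ for some integer $j\ge0$. Under Assumption 1, Algorithm 1 has batch size at most $\min\{b,d\}$, uses $(2d/p)^{O(1)}$ observations and calls, and returns $\widehat x$ with*

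$$\mathbb E[\operatorname{res}(\widehat x)]\le5\sqrt p.$$

To obtain Corollary 1 when $b\ge d$, take $p=\epsilon^2/25$. When $b<d$, take $p=(12/b)\log(2ed/b)$ and $j=\lfloor b/2\rfloor$. If this $p$ exceeds $1$, the bound $\operatorname{res}\le1$ suffices.

### 2.2 Proof sketch

First-order steps shrink a search region by a bounded factor at a time, while the kinks that matter may lie at arbitrarily small scales. We use joint steps to skip the scales at which nothing happens. The algorithm keeps a shrinking ball in an affine subspace, together with a *tilt* $u$, and aims at a solution of $u\in A_P(x)$.

**(S.1)** Enclose the values of each $A_z$ on the ball in an ellipsoid. A volume argument limits how often these ellipsoids can be cut.

**(S.2)** If their long axes cover every direction with frequency $p$, choose at most $b$ whose long axes span. One joint step then lands near every ball on which almost all the ellipsoids would escape a cut.

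**(S.3)** Either that point is nearly a solution, or we can move to a ball that is small relative to its distance from the point. The move forces many cuts.

**(S.4)** If some direction is rarely covered, shift $u$ along it until the problem has a flat direction, and drop one dimension. The sign of the shift is random. A potential function shows that all the shifts together move $u$ by only $O(\sqrt p)$.

## 3 The algorithm

For an affine subspace $L$, let $\Pi$ be the orthogonal projection onto its direction space. For $y\in L$, define

$$C_z(y,\rho)=\Pi\operatorname{conv}A_z\big(L\cap(y+\rho\mathbb B)\big),$$

and define $C_P$ likewise. Monotonicity and boundedness give

$$\langle g-q,y'-y\rangle\ge-2\rho\qquad\text{for }y'\in L,\ g\in A_z(y'),\ q\in C_z(y,\rho),\tag{2}$$

and the same holds with $P$ in place of $z$.

For $x\in L$, $u\in\mathbb R^d$ and $0<\sigma\le1$, call $(x,u)$ *$(\rho,\sigma)$-balanced* on $L$ if

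$$\langle g-u,y-x\rangle\ge-\sigma(\rho+\|y-x\|)\qquad\text{for all }y\in L,\ g\in A_P(y).$$

Sending $y$ to infinity shows that a balanced pair has $\|\Pi u\|\le2$. By (2),

$$\operatorname{dist}(\Pi u,C_P(x,\rho))\le\sigma\quad\Longrightarrow\quad(x,u)\text{ is }(2\rho/\sigma,\sigma)\text{-balanced}.\tag{3}$$

We fix the parameters in the following order:

$$\tau=\frac p{100d^2},\qquad\eta=\frac{\tau\sqrt p}{360d^5},\qquad m=\Big\lceil\frac{16d}{p^2}\Big\rceil,\qquad K=11d^2\log\frac2\eta,\qquad T=\Big\lceil\frac{60d}p(16dmK+d+2)\Big\rceil,$$

$$\sigma=\min\Big\{\frac{\tau^2}2,\frac p{100dT}\Big\},\qquad\theta=\frac{\eta\sigma^2}{50},\qquad\nu=\frac{\theta\eta\sigma^2}8,\qquad\kappa=\frac{\nu\sigma^2}2.$$

All of them, and their reciprocals, are at most $(2d/p)^{O(1)}$.

A *state* is a tuple $(L,x,u,r)$ with $r>0$ such that $(x,u)$ is $(\theta r,\sigma)$-balanced on $L$. Its *region* is $D=L\cap(x+\eta r\mathbb B)$. A *stage* is a maximal run of states with the same $L$.

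Section 4.2 attaches to each state and each $z$ an ellipsoid $\mathcal E_z\supset C_z(x,\eta r)$ in the direction space of $L$. Call a semi-axis *long* if its length is at least $\tau$. Let $Q_z$ project onto the span of the long semi-axes, and let $Q=\mathbb E[Q_Z]$, regarded as an operator on the direction space.

> **Algorithm 1.** Start from $L=\mathbb R^d$, $x=u=0$ and $r=2/(\sigma\theta)$, which is a state by (3). Repeat for at most $T$ rounds.
>
> 1. Let $\widehat Q$ be the average of $Q_z$ over $N$ fresh observations.
> 2. If $\lambda_{\min}(\widehat Q)>2p$, compute $x'$ by the joint step of Section 4.3. Apply Lemma 7, which either returns $x'$ or supplies the next state.
> 3. Otherwise, let $v$ be a unit eigenvector for $\lambda_{\min}(\widehat Q)$. Apply Lemma 8 to $v$ and to $-v$, obtaining numbers $\ell_+,\ell_-$ and two states. Move to the first state with probability $\ell_-/(\ell_++\ell_-)$, and otherwise to the second; if both numbers vanish, take either. If the new subspace is a point, return it.
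>
> If no round returns a point, return $0$.

Every statistical estimate uses $N$ fresh observations and has an accuracy requirement that fails with conditional probability $O(d/(N\kappa^2))$. For $\widehat Q$ the requirement is $\|\widehat Q-Q\|\le\kappa$, and Chebyshev's inequality applies. A round is *accurate* if all its requirements hold.

Each round makes polynomially many estimates. We can therefore choose $N=(2d/p)^{O(1)}$ so that all rounds are accurate with probability at least $1-p/(60d)$. If an inaccurate estimate makes an instruction impossible, or makes a loop exceed the bound proved below, the algorithm returns $0$.

## 4 Proof of Theorem 2

We may assume $b\le d$. Throughout, $k=\dim L$.

### 4.1 Averaging and zooming

**Lemma 1.** *Let $\|a_i\|\le3$ and $W_i=a_1+\dots+a_i$. Let $v_i$ be a unit vector opposite to $W_{i-1}$, arbitrary if $W_{i-1}=0$. If $\delta\ge 0$ and $\langle a_i,v_i\rangle\ge-\delta$ for all $i\le J$, then $\|W_J\|/J\le\delta+3/\sqrt J$.*

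*Proof.* We have $\|W_i\|^2\le(\|W_{i-1}\|+\delta)^2+9$. Induction gives $\|W_i\|\le i\delta+3\sqrt i$. ∎

The next lemma is standard stochastic approximation; Appendix A.1 gives the proof.

**Lemma 2.** *For $x\in L$, $u\in\mathbb R^d$ and $\alpha>0$, let $y^\star\in L$ solve*

$$\Pi u-\alpha(y^\star-x)\in\Pi A_P(y^\star).\tag{4}$$

*Then $N\ge 3$ evaluations give $\widehat y\in L$ such that $\alpha\|\widehat y-y^\star\|\le\kappa$ with probability at least $1-4/(N\kappa^2)$.*

To *zoom* from a $(\rho,\sigma')$-balanced pair $(x,u)$, we apply Lemma 2 with $\alpha=\sigma'/\rho$ and set $\tilde x=\widehat y$ and $\tilde u=u-\alpha(\tilde x-x)$.

**Lemma 3.** *If $\sigma\le\sigma'\le1$, an accurate zoom has $\|\tilde x-x\|\le2\rho$ and $\|\tilde u-u\|\le2\sigma'$, and $(\tilde x,\tilde u)$ is $(\nu\rho,\sigma)$-balanced.*

*Proof.* Let $t=\|y^\star-x\|$. The balance inequality at $y^\star$ gives $\alpha t^2\le\sigma'(\rho+t)$, so $t\le1.7\rho$. The estimation error is at most $\kappa\rho/\sigma\le0.3\rho$, which gives the first two bounds. By (4), $\Pi\tilde u$ is within $\kappa$ of $C_P(\tilde x,\kappa\rho/\sigma)$. Now apply (3). ∎

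### 4.2 Step (S.1): enclosing the values of each operator

An ellipsoid with center $c$ and semi-axis vectors $w_1,\dots,w_k$ has $2k$ *core points*, namely $c\pm w_i/(4k)$. We say that $z$ is *intact* on the ball $(y,\rho)$ if every core point of its current ellipsoid lies within $4\eta$ of $C_z(y,\rho)$.

At the start of a stage, $\mathcal E_z$ is the ball of radius $2$ in the direction space. At each state we update it while keeping inside it the set $C_z^+$, the $\eta$-neighborhood of $C_z(x,\eta r)$ in that space.

The update tests each core point $q$. If $\|q\|>2$, the direction $q/\|q\|$ separates $q$ from $C_z^+$. Otherwise we run the loop of Lemma 1 for $\lceil9/\eta^2\rceil$ steps, with $a_i=\Pi g_i-q$ and $g_i$ an evaluation of $A_z$ at $x+rv_i$. There are two possibilities.

* If some $\langle a_i,v_i\rangle<-3\eta$, then $v_i$ separates $q$ from $C_z^+$, because (2) gives $\langle q',v_i\rangle\le\langle g_i,v_i\rangle+3\eta$ for all $q'\in C_z^+$.
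* If not, Lemma 1 puts $q$ within $4\eta$ of $C_z(x,r)$.

When a core point is separated, we *cut*: we replace $\mathcal E_z$ by an ellipsoid containing $C_z^+$ whose volume is smaller by a factor of at least $e^{1/(11k)}$ (Appendix A.2). We then restart the tests. The update ends when all core points pass.

**Lemma 4.** *Over a stage with nested regions, each $\mathcal E_z$ is cut at most $K$ times. If $z$ is not intact on the ball $(\tilde x,\tilde r)$ of the next state in the stage, then its next update makes a cut.*

*Proof.* The sets $C_z^+$ decrease and always contain a ball of radius $\eta$. Comparing volumes allows at most $11k^2\log(2/\eta)$ cuts. An update with no cut certifies that $z$ is intact. ∎

The ellipsoid depends only on $z$ and on the states of the current stage. It is therefore defined for the whole population. For a fresh observation, we compute it by replaying the stage, at a cost of polynomially many evaluations.

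### 4.3 Step (S.2): the joint step

We first select a batch whose long axes span, with polynomial conditioning. Appendix A.3 proves the following lemma.

**Lemma 5.** *Let $Q_1,\dots,Q_m$ be orthogonal projections on $\mathbb R^k$ whose average is at least $(p/2)I$. Under the hypothesis on $b$ in Theorem 2, one can compute a set $\mathcal I$ of at most $b$ indices such that*

$$\max_{i\in\mathcal I}\|Q_ih\|\ge\frac{\sqrt p}{9d^2}\|h\|\qquad\text{for all }h\in\mathbb R^k.$$

For the joint step, draw a pool of $m$ fresh observations. Call the pool *good* if the average of its $Q_z$ is at least $(p/2)I$. If it is not good, set $x'=x$. Otherwise choose $\mathcal I$ by Lemma 5, let $c_i$ be the centers of the chosen ellipsoids, and solve

$$0\in\sum_{i\in\mathcal I}\big(A_{z_i}(x')-c_i\big)+\frac\eta r(x'-x)+\mathcal N_L(x').\tag{5}$$

This is a proximal step, and it is the only call that involves more than one observation.

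Call a ball $(y,\rho)$ *popular* if $y\in L$, $\|y-x\|\le r$, $\rho>0$, and $P(Z\text{ is intact on }(y,\rho))>1-1/(8m)$.

**Lemma 6.** *Suppose $Q\succeq pI$. With probability at least $1/2$ over the pool, every popular ball $(y,\rho)$ satisfies $\|x'-y\|<2\rho/\eta$.*

*Proof.* Suppose first that the pool is good and that all its members are intact on a popular ball $(y,\rho)$. Let $h=x'-y$, and let $g_i\in A_{z_i}(x')$ realize (5). Applying (2) to points near the core points gives

$$\langle g_i-c_i,h\rangle\ge\frac1{4k}\max_w|\langle w,h\rangle|-4\eta\|h\|-2\rho,$$

where $w$ ranges over the semi-axes of the $i$th ellipsoid. By Lemma 5, for some $i$ the first term on the right is at least

$$\frac{\tau}{4k\sqrt d}\cdot\frac{\sqrt p}{9d^2}\|h\|\ge10d\eta\|h\|.$$

Also $(\eta/r)\langle x'-x,h\rangle\ge-\eta\|h\|$. Pairing (5) with $h$ gives $0\ge5d\eta\|h\|-2d\rho$, so

$$\|x'-y\|\le\rho/(2\eta).\tag{6}$$

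We now make this hold for all popular balls at once. By Chebyshev's inequality, a pool is good with probability at least $1-4d/(mp^2)\ge3/4$. It is wholly intact on a given popular ball with probability at least $7/8$. For any two popular balls, some good pool is therefore intact on both, and (6) yields the deterministic bound

$$\|y_1-y_2\|\le(\rho_1+\rho_2)/(2\eta).\tag{7}$$

If there is no popular ball, there is nothing to prove. Otherwise fix popular balls $(y_n,\rho_n)$ whose radii tend to the infimum of all popular radii. Each satisfies (6) with probability at least $5/8$. By the reverse Fatou lemma, infinitely many do so with probability at least $5/8$. On that event, (6) and (7) give $\|x'-y\|\le3\rho/(2\eta)$ for every popular $(y,\rho)$. ∎

### 4.4 Step (S.3): finding the next scale

**Lemma 7.** *Given a state and any $x'\in L$, polynomially many single-observation calls, if accurate, produce one of two outcomes.*

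1. *We return $x'$. Then $x'\in D$, and some $g\in A_P(x')$ has $\|\Pi(g-u)\|\le5\sigma$.*
2. *We obtain a state $(L,\tilde x,\tilde u,\tilde r)$ whose region lies in $D$ and for which $\|\tilde x-x'\|\ge2\tilde r/\eta$. The change $\tilde u-u$ is parallel to $L$ and has norm at most $10\sigma$.*

*Proof.* If $\|x'-x\|>4\theta r$, zoom from the $(\theta r,\sigma)$-balanced pair $(x,u)$ and set $\tilde r=\eta\theta r$. Since $\nu\le\eta\theta$, Lemma 3 gives outcome 2.

Now suppose $\|x'-x\|\le4\theta r$, so that $x'\in D$. Because $\|\Pi(g-u)\|\le3$, balance at $x$ implies

$$\langle g-u,y-x'\rangle\ge-17\theta r-\sigma\|y-x'\|\qquad(y\in L,\ g\in A_P(y)).\tag{8}$$

*A line search.* For a unit vector $v$ parallel to $L$, let

$$S_z(t)=\max\{\langle g,v\rangle:g\in A_z(x'+tv)\},\qquad S(t)=\mathbb E[S_Z(t)].$$

Draw $Z\sim P$ and $U$ uniform on $[-2,2]$. One proximal step on the line $x'+\mathbb Rv$ finds the $t^*$ satisfying $U\in\langle A_Z(x'+t^*v),v\rangle+\kappa t^*/r$. By monotonicity, $t^*\le t$ exactly when $U\le S_Z(t)+\kappa t/r$. Hence

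$$4\,\mathbb P(t^*\le t)-2=S(t)+\kappa t/r\qquad(0\le t\le r).$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $N$ draws give a right-continuous step function $\widehat S$ within $2\kappa$ of $S$ on $[0,r]$, except with probability $2e^{-N\kappa^2/8}$.

Let $t_v$ be the least $t\in[0,r]$ with $\widehat S(t)\ge\langle u,v\rangle-3\sigma$. It exists because (8) gives $S(r)\ge\langle u,v\rangle-2\sigma$. Then

$$S(t)\le\langle u,v\rangle-2\sigma\ \text{ for }0\le t<t_v,\qquad S(t_v)\ge\langle u,v\rangle-3\sigma-2\kappa.\tag{9}$$

Next average $N$ evaluations at $x'+t_vv$ in direction $v$. If accurate, the average $\widehat g$ is within $\kappa$ of its mean $g\in A_P(x'+t_vv)$, and $\langle g,v\rangle=S(t_v)$.

*Combining the searches.* Run the loop of Lemma 1 for $\lceil9/\sigma^2\rceil$ steps, with $a_i=\Pi(\widehat g_i-u)$ and $\widehat g_i$ the result of a line search in direction $v_i$. The lemma applies with $\delta=3\sigma+3\kappa$. With $R=\max_it_{v_i}$, it follows that

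$$\operatorname{dist}(\Pi u,C_P(x',R))\le4\sigma+4\kappa\le5\sigma.$$

If $R=0$, this is outcome 1, because $A_P(x')$ is convex.

If $R>0$, then (8) and (9) give $R\le17\theta r/\sigma$. By (3), the pair $(x',u)$ is $(R/\sigma,5\sigma)$-balanced. Zoom from it, so that $\alpha=5\sigma^2/R$, and set $\tilde r=\eta\sigma R/8$. This gives a state because $\nu R/\sigma=\theta\tilde r$. Its region lies in $D$ because

$$\|\tilde x-x\|+\eta\tilde r\le4\theta r+2R/\sigma+\sigma R/8\le41\theta r/\sigma^2\le\eta r.$$

It remains to bound $\|\tilde x-x'\|$ from below. Let $y^\star$ be the exact solution that the zoom estimates, let $g^\star\in A_P(y^\star)$ realize (4), and put $t=\|y^\star-x'\|$. Take a search direction $v$ with $t_v=R$, and let $y=x'+Rv/2$ and $g\in A_P(y)$. By (9),

$$0\le\langle g-g^\star,y-y^\star\rangle\le\tfrac R2(-2\sigma+\alpha t)+2t\le-\sigma R+3t.$$

Thus $\|\tilde x-x'\|\ge\sigma R/3-\kappa/\alpha\ge\sigma R/4=2\tilde r/\eta$. ∎

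### 4.5 Step (S.4): dropping a dimension

**Lemma 8.** *Given a state and a unit vector $v$ parallel to $L$, polynomially many evaluations, if accurate, produce a number $\ell\in[0,4]$, a unit vector $h$ parallel to $L$, and a state $(\tilde L,\tilde x,\tilde u,\tilde r)$ with the following properties.*

1. *$\tilde L$ is a hyperplane of $L$ orthogonal to $h$, and the new region $\tilde D$ lies in $D$.*
2. *$\tilde u-u$ is parallel to $L$, and $\|\tilde u-u-\ell v\|\le2\tau$.*
3. *$|\langle g-\tilde u,h\rangle|\le60\tau$ for all $y\in\tilde D$ and $g\in A_P(y)$.*

*Proof.* Put $s=\tau^2$, $\alpha=\sigma/(\theta r)$ and $u_i=u+isv$ for $i=0,1,\dots$. Let $y_i$ solve (4) with tilt $u_i$, let $\widehat y_i$ be its estimate, and put $g_i=\Pi u_i-\alpha(y_i-x)\in\Pi A_P(y_i)$. The vectors $g_i-g_{i-1}$ and $\alpha(y_i-y_{i-1})$ sum to $sv$ and have nonnegative inner product. Each therefore has norm at most $s$.

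Stop at the first $n\ge1$ with $\alpha\|\widehat y_n-\widehat y_{n-1}\|\ge s^2$. For $i<n$, Lemma 3 and the stopping rule give $\alpha\|\widehat y_i-x\|\le2\sigma+is^2$. Therefore

$$is-2\le\|\Pi u_i\|\le1+2\sigma+is^2+\kappa,$$

which forces $is\le4$. So the search stops, with $\ell=(n-1)s\le4$ and $\alpha\|\widehat y_{n-1}-x\|\le5s$. Both $g_{n-1}$ and $g_n$ are within $7s$ of $\Pi u'$, where $u'=u+\ell v$.

Write $\widehat y_n-\widehat y_{n-1}=\Delta h$ with $\|h\|=1$, so that $s^2\le\alpha\Delta\le2s$. Let $\bar y$ be the midpoint of these two points. For $i\in\{n-1,n\}$, $y\in L$ and $g\in A_P(y)$, inequality (2) and the bound $\kappa\le s^3/4$ give

$$\langle g-u',y-\widehat y_i\rangle\ge-2\kappa/\alpha-7s\|y-\widehat y_i\|\ge-4s\Delta-7s\|y-\bar y\|.\tag{10}$$

Averaging over $i$ shows that $(\bar y,u')$ is $(4\tau\Delta,\tau)$-balanced on $L$. It is then also balanced on $\tilde L=\{y\in L:\langle y-\bar y,h\rangle=0\}$. Zoom from this pair within $\tilde L$, and set $\tilde r=\tau\Delta$.

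Since $4\nu\le\theta$, this is a state, and property 2 holds. Every $y\in\tilde D$ has $\|y-\bar y\|\le9\tau\Delta$, and hence $\|y-x\|\le7s/\alpha\le\eta r$. This gives property 1.

For such $y$, substitute $y-\widehat y_i=\pm\frac\Delta2h+(y-\bar y)$ into (10) and use $\|\Pi(g-u')\|\le3$. We obtain

$$|\langle g-u',h\rangle|\le2(27\tau+4s+63s\tau)\le60\tau.$$

Property 3 follows because $\tilde u-u'$ is orthogonal to $h$. ∎

The algorithm may shift the tilt $d$ times, so adding up bounds on the individual shifts would lose a factor depending on $d$. We instead use the potential

$$\Phi_D(u)=\inf\Big\{6p\,\mathbb E\|g_Z\|^2+2\|u-\mathbb E g_Z\|^2\ :\ g_z\in\operatorname{conv}A_z(D)\Big\}-\|u\|^2.$$

Here the selections $g_z$ take values in $\mathbb R^d$ and are not projected. The potential is nonnegative at $u=0$, cannot decrease when $D$ shrinks, and is $10d$-Lipschitz on $3\sqrt d\,\mathbb B$. It is also nearly convex along rarely covered directions.

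**Lemma 9.** *Let $v$ be a unit vector parallel to $L$ with $\langle v,Qv\rangle\le3p$. Let $u_\pm=u\pm\ell_\pm v$ with $\ell_\pm\in[0,4]$, and let $\pi_\pm$ be probabilities summing to one with $\pi_+u_++\pi_-u_-=u$. Then*

$$\pi_+\Phi_D(u_+)+\pi_-\Phi_D(u_-)\ge\Phi_D(u)-8\tau.$$

*Proof.* Take any admissible selections $g^+$ and $g^-$. Put $\delta_z=g_z^+-g_z^-$, $\ell=\ell_++\ell_-$ and $w=\ell v-\mathbb E\delta_Z$. The vector $\Pi\delta_z$ is a difference of two points of $\mathcal E_z$, so its component orthogonal to the long axes has norm at most $2\tau$. Thus $|\langle\delta_z,v\rangle|\le\|Q_zv\|\|\delta_z\|+2\tau$. By Cauchy–Schwarz,

$$\ell\le\sqrt{3p\,\mathbb E\|\delta_Z\|^2}+\|w\|+2\tau,\qquad\text{so}\qquad6p\,\mathbb E\|\delta_Z\|^2+2\|w\|^2\ge\ell^2-4\tau\ell.$$

The expression defining $\Phi_D$ is a quadratic form in $(g,u)$. Its $\pi$-average at $(g^\pm,u_\pm)$, minus its value at $(\pi_+g^++\pi_-g^-,u)$, equals

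$$\pi_+\pi_-\big(6p\,\mathbb E\|\delta_Z\|^2+2\|w\|^2-\ell^2\big)\ge-\tau\ell\ge-8\tau.$$

The averaged selection is admissible, so taking infima proves the lemma. ∎

### 4.6 Completing the proof

Call a run *successful* if all its rounds are accurate and one of them returns a point.

*The run succeeds with high probability.* As long as rounds are accurate, the regions are nested and there are at most $d$ rounds of type 3. In a round of type 2 with $\widehat Q$ accurate, we have $Q\succeq pI$, so the event of Lemma 6 has conditional probability at least $1/2$.

Suppose this event occurs and the round accurately produces a new state. By Lemma 7, the new ball $(\tilde x,\tilde r)$ is not popular. By Lemma 4, the $P$-average number of cuts in the stage then rises by at least $1/(8m)$. This can happen at most $8mK$ times in each of at most $d$ stages.

Allowing for one final round, the expected number of rounds completed before any inaccuracy is at most $2(8dmK+1)+d$. Markov's inequality and the choices of $T$ and $N$ give

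$$\mathbb P(\text{the run is not successful})\le p/(30d).\tag{11}$$

*The output nearly solves the tilted problem.* Let $h_1,h_2,\dots$ be the directions removed by Lemma 8. They are orthonormal, and once $h_i$ is removed, $\langle u,h_i\rangle$ never changes. On a successful run, $\widehat x$ lies in every region. By Lemmas 7 and 8, some $g\in A_P(\widehat x)$ and the final tilt $u$ satisfy

$$\|g-u\|^2\le(5\sigma)^2+d(60\tau)^2\le p.\tag{12}$$

Using a selection of $A_z(\widehat x)$ with mean $g$, we see that the final potential is at most $8p-\|u\|^2$.

*The tilt stays small.* Freeze the state just before the first inaccurate round. Every state has $\|\Pi u\|\le2$ and $|\langle u,h_i\rangle|\le2$. Hence $\|u\|\le2\sqrt d$ and $\Phi_D(u)\le20d$.

A round of type 2 lowers the potential by at most $100d\sigma$. In a round of type 3, accuracy is determined before the final coin toss and implies $\langle v,Qv\rangle\le3p$. By Lemmas 8 and 9, such a round lowers the potential by at most $8\tau+20d\tau$ in conditional expectation. The initial potential is nonnegative, so the final potential has expectation at least

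$$-100dT\sigma-28d^2\tau\ge-2p.$$

Together with (11), this gives

$$\mathbb E\big[\|u\|^2\,\mathbf 1\{\text{success}\}\big]\le2p+8p+20d\cdot\frac p{30d}\le11p.$$

Residuals never exceed $1$, so (11) and (12) yield

$$\mathbb E[\operatorname{res}(\widehat x)]\le\sqrt{11p}+\sqrt p+p/30\le5\sqrt p.$$

There are at most $T$ rounds, each with polynomially many calls, and each joint step uses at most $b$ observations. ∎

## 5 Discussion

The analysis in [1] divides the graph of $\partial F_P$ into pieces whose values have a fixed dimension. Our results give that dimension an algorithmic meaning: a step can be made to land on a piece when the subdifferentials in its batch span the values on that piece. A batch of size $d$ can always do so. A smaller batch may have to settle for a piece with lower-dimensional values, and Corollary 1 gives the resulting loss in accuracy.

Algorithm 1 is meant to establish what is possible. Its polynomial has large degree, and, like the estimators of [1, 2], it assumes exact proximal steps. It also restricts those steps to affine subspaces, which motivates a first question.

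**Question 1.** Can a polynomial number of unconstrained proximal steps, together with evaluations, attain the bounds of Corollary 1?

The full-batch estimator of [2] needs only $O(d/\epsilon^2)$ observations, far fewer than ours.

**Question 2.** Can a method with batch size $d$ reach residual $\epsilon$ from $O(d/\epsilon^2)$ observations and polynomially many calls?

## Appendix A. Deferred proofs

### A.1 Proof of Lemma 2

Let $g_n$ be an evaluation of a fresh observation at $y_n$. Let $\bar g_n$ be the average of $g_1,\dots,g_n$, with $\bar g_0=0$, and set $y_{n+1}=x+\alpha^{-1}\Pi(u-\bar g_n)$ for $n\ge0$. Then $y_{n+1}=y_n-a_n/(\alpha n)$, where

$$a_n=\Pi(g_n-\bar g_{n-1})=\Pi(g_n-u)+\alpha(y_n-x).$$

The first expression gives $\|a_n\|\le2$. The second, with monotonicity of $A_P$, gives $\mathbb E\langle a_n,y_n-y^\star\rangle\ge\alpha\mathbb E\|y_n-y^\star\|^2$. So $e_n=\alpha^2\mathbb E\|y_n-y^\star\|^2$ satisfies $e_{n+1}\le(1-2/n)e_n+4/n^2$. By induction, $e_n\le4/n$ for $n\ge3$. Take $\widehat y=y_N$ and apply Markov's inequality. ∎

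### A.2 The ellipsoid cut

Map the ellipsoid affinely to the unit ball of $\mathbb R^k$. Its core points then have norm $1/(4k)$. After a rotation, the set to be retained lies in $\{\|y\|\le1,\ y_1\le1/(4k)\}$, and hence in the ellipsoid

$$\|y\|^2+\tfrac1k(y_1+1)\big(y_1-\tfrac1{4k}\big)\le1.$$

Completing the square bounds its volume, relative to the unit ball, by

$$\Big(1+\frac1{2k^2}\Big)^{k/2}\Big(1+\frac1k\Big)^{-1/2}\le\exp\Big(\frac1{4k}-\frac{\log2}{2k}\Big)\le e^{-1/(11k)}.\qquad∎$$

### A.3 Proof of Lemma 5

Take $j=0$ if $b=d$, and otherwise take $j\le d$ as in Theorem 2. For symmetric $M$, the Golden–Thompson inequality gives

$$\operatorname{tr}e^{-M-Q_i}\le\operatorname{tr}(e^{-M}e^{-Q_i})=\operatorname{tr}e^{-M}-(1-e^{-1})\operatorname{tr}(e^{-M}Q_i).$$

Averaging over $i$ shows that some index reduces the trace by a factor of at least $e^{p/4}$. After $j$ greedy choices, the sum $M$ of the chosen projections has $\operatorname{tr}e^{-M}\le de^{-pj/4}$. Let $V$ be the span of its eigenvectors with eigenvalue below $1$. Then $\dim V\le\min\{d,de^{1-pj/4}\}$.

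Pool orthonormal bases of the ranges of all the $Q_i$. For each $h\in V$, some pooled vector $a$ has $|\langle a,h\rangle|\ge\sqrt{p/(2d)}\,\|h\|$. Choose $\dim V$ pooled vectors $a_l$ whose projections on $V$ have maximal absolute determinant. By Cramer's rule, every other projection is a combination of theirs with coefficients in $[-1,1]$. Coefficients in $[-2,2]$ suffice for us, and these can be obtained with polynomially many operations [14]. Consequently

$$\max_l|\langle a_l,h\rangle|\ge\frac{\sqrt{p/(2d)}}{2d}\|h\|\qquad(h\in V).$$

Let $\mathcal I$ consist of the greedy indices and the indices that supplied the $a_l$. Then $|\mathcal I|\le j+\dim V\le b$.

Given $h=h_V+h_\perp$, put $\mu=\max_{i\in\mathcal I}\|Q_ih\|$. We have $\|h_\perp\|^2\le\langle h,Mh\rangle\le d\mu^2$, and therefore $|\langle a_l,h_V\rangle|\le\mu+\|h_\perp\|\le2\sqrt d\,\mu$. Hence

$$\|h\|\le\sqrt d\,\mu+\frac{4\sqrt2\,d^2}{\sqrt p}\mu\le\frac{9d^2}{\sqrt p}\mu.\qquad∎$$
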